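# Minimax Smoothing of 3D Point Clouds over Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for smoothing and grouping three-dimensional (3D) point clouds are designed for irregular domains, but their theory treats a fixed regular domain whose shape affects only constants. This paper determines what the shape of an arbitrary domain can do to the estimation of a mean function with $s$ bounded derivatives. We first characterize the function classes that 3D domains produce. At finitely many points, and up to constants depending only on $s$, they are exactly the smoothness classes of normed spaces of arbitrary finite dimension. We then find the sharp relation between the minimax squared $L^2$ risk $R_N$ and the risk of linear smoothers, such as penalized splines over triangulations. On every domain, some linear smoother has risk at most $R_N^{1/s}$, up to logarithmic factors. The exponent cannot be improved: for each $s\ge2$ there is a bounded domain, with uniform design, on which no linear smoother does polynomially better along a sequence of sample sizes. Geometry alone can therefore make all linear methods polynomially suboptimal over a classical smoothness class. This requires exponentially fine geometry, since the loss is only logarithmic in the size of a quasi-uniform triangulation.

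## 1 Introduction

Point clouds from medical imaging are often supported on solids with folds, holes and narrow gaps. A smoother that ignores the solid averages across the gaps, a problem known as leakage (Ramsay, 2002). Remedies include geodesic splines (Wang and Ranalli, 2007), soap film smoothing (Wood et al., 2008), and penalized splines over triangulations (Lai and Wang, 2013; Li et al., 2024). Dong et al. (2026) used trivariate splines for homogeneity pursuit. They smooth each cloud, cluster the fitted functions, and smooth again within each estimated group.

Once their tuning parameters are fixed, all these smoothers are linear in the responses. They are judged against the rate of Stone (1982), which is $N^{-2s/(2s+3)}$ in squared $L^2$ loss for $N$ locations and $s$ bounded derivatives. This benchmark is correct on a fixed Lipschitz domain, because every smooth function there extends to $\mathbb R^3$ (Stein, 1970). For the same reason, it cannot describe the effect of the domain. Two questions arise when the domain is complicated relative to the sample size. Which estimation problems can an irregular 3D domain produce? Is a linear smoother that respects the domain always enough?

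Earlier statistical work on irregular domains addresses other questions. Novak (2020) studied approximation on general domains, Pyeon et al. (2026) obtained spatial adaptation with Bayesian triangulation splines, and Bertin and Klutchnikoff (2026) developed a pointwise theory for densities. In analysis, Whitney (1934) gave a geodesic condition under which smooth functions extend from a domain, and Zobin (1998) showed that it is not necessary. Shvartsman (2024) characterized the boundary values of $C^2$ functions on domains. Linear estimators are nearly minimax over hyperrectangles (Donoho et al., 1990), and over polytopes and related sets up to the logarithm of the number of constraints (Javanmard and Zhang, 2012; Juditsky and Nemirovski, 2018). Their known failures in low dimension come from spatially inhomogeneous smoothness (Donoho and Johnstone, 1998). We know of no earlier failure in fixed dimension for a class with uniformly bounded derivatives, and of no risk comparison valid on every domain.

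This paper makes three contributions. First, we show that a 3D domain can carry any number of hidden coordinates with any norm, and that this accounts for all domains. The constants do not depend on the number of hidden coordinates. Second, writing $R_N$ and $R_N^{\rm L}$ for the minimax and linear minimax risks, we prove that at a fixed noise level
$$
R_N\le R_N^{\rm L}\le C(\log N)^7R_N^{1/s}
$$
for every domain and every design distribution, and that the exponent $1/s$ is attained. Thus linear smoothing is nearly optimal on all domains if and only if $s=1$. The smoothness assumption of Dong et al. (2026) has $s\ge2$. Third, we show that the ratio $R_N^{\rm L}/R_N$ is at most logarithmic when the domain has a quasi-uniform triangulation of polynomial size.

Section 2 gives the model, the hidden coordinate classes and a partition estimator. Section 3 states the results, and Section 4 discusses what remains open. Appendix A contains the proofs.

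## 2 Model and Estimation Methodology

A *domain* is a bounded connected open set $\Omega\subset\mathbb R^3$. We call it *polyhedral* if it is a finite union of open convex polytopes. In the latent group model, $n$ clouds are observed at common locations $p_1,\dots,p_N\in\Omega$:
$$
Y_{ij}=\mu_i(p_j)+\varepsilon_{ij},\qquad \mu_i=g_k\ \text{ for } i\in\mathcal G_k .
$$
We take the errors to be independent $N(0,\sigma_0^2)$ variables. A single cloud, or the average of the clouds in one group, follows the model
$$
Y_j=g(p_j)+\sigma\xi_j,\qquad j=1,\dots,N, \tag{1}
$$
with standard normal $\xi_j$. Here $\sigma^2=\sigma_0^2$ for preliminary estimation, and $\sigma^2=\sigma_0^2/|\mathcal G_k|$ for post-grouping estimation.

### 2.1 Smoothness Classes and Hidden Coordinates

Fix an integer $s\ge1$. Let $U$ be an open subset of a finite-dimensional normed space. For a $C^s$ map $F$ from $U$ into a normed space, put
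$$
\|F\|_{s,U}=\max_{0\le j\le s}\ \sup_{z\in U}\|\nabla^jF(z)\|,
$$
where $\|\nabla^jF(z)\|$ is the norm of the $j$-th derivative as a multilinear map. Let $\mathcal F_s(U)$ be the set of real-valued $F$ with $\|F\|_{s,U}\le1$. On $\mathbb R^3$ we use the Euclidean norm $|\cdot|$. Up to equivalent norms, $\mathcal F_s(\Omega)$ is the ball corresponding to Assumption (C1) of Dong et al. (2026), with $s=d+1$.

The *trace* of the class at points $z_1,\dots,z_m\in U$ is
$$
\operatorname{Tr}\{U;(z_i)\}=\{(F(z_1),\dots,F(z_m)):F\in\mathcal F_s(U)\}.
$$
It is the parameter set of the regression problem at those points.

Let $Q\subset\mathbb R^3$ be an open cube, and let $X$ be a finite-dimensional normed space with open unit ball $\mathbb B$. Equip $\mathbb R^3\times X$ with the norm $\max(|p|,\|x\|)$, and put
$$
Z=Q\times\mathbb B .
$$
If each location $c_i\in Q$ carries a label $x_i\in\mathbb B$, the mean vector $\{F(c_i,x_i)\}_i$ with $F\in\mathcal F_s(Z)$ defines a regression problem in dimension $3+\dim X$. We call the labels *hidden coordinates*.

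### 2.2 Risks and Linear Smoothers

Let $P$ be the distribution of the locations and $\|\cdot\|_P$ the norm of $L^2(P)$. The minimax risk in (1) is
$$
R_N=\inf_{\widehat g}\ \sup_{g\in\mathcal F_s(\Omega)}\mathbb E\|\widehat g-g\|_P^2 .
$$
A *linear smoother* has the form $\widehat g=\sum_jY_jw_j$. The functions $w_j$ may depend in any way on $\Omega$, $P$, $\sigma$ and the locations. The infimum over linear smoothers is denoted by $R_N^{\rm L}$.

More generally, an estimator has *rank at most $D$* if it takes values in a linear space of dimension at most $D$ that does not depend on the responses. A linear smoother has rank at most $N$. Any data-driven choice among $M$ linear smoothers has rank at most $MN$.

### 2.3 A Partition Estimator for Arbitrary Domains

Fix $a\in(0,1]$ and an integer $8\le\kappa\le N$, and put $\theta=1/\{4\log_2(2N)\}$. Starting from $E=\Omega$, we build a partition $\mathcal U$ as follows.

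- STEP 1: Let $m=P(E)$. If $m\le\max(a^2,1/N)$, add $E$ to $\mathcal U$ and stop. Otherwise put $\eta=a/\sqrt m$ and let $E$ be the only current cell.
- STEP 2: Look for a current cell $U$ with $P(U)>m/\kappa$, a function $f\in\mathcal F_s(\Omega)$ and a level $t$ such that the sets $U^-=U\cap\{f\le t\}$ and $U^+=U\cap\{f\ge t+\eta\}$ satisfy
$$
\min_\pm P(U^\pm)\ge P(U)/N,\qquad P\{U\setminus(U^-\cup U^+)\}\le\theta\min_\pm P(U^\pm). \tag{2}
$$
Replace $U$ by $U^-$ and $U^+$. Repeat for as long as this is possible.
- STEP 3: Call a current cell *flat* if its mass exceeds $m/\kappa$, and *small* otherwise. If the small cells have total mass above $m/4$, report failure. Otherwise move the flat cells from $E$ to $\mathcal U$ and return to STEP 1.

If the procedure does not fail, we use the linear smoother
$$
\widehat g=\sum_{U\in\mathcal U:\,P(U)>0}\frac{\mathbf 1_U}{NP(U)}\sum_{j=1}^NY_j\mathbf 1_U(p_j). \tag{3}
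$$
The cutting rule adapts the recursive sparse cuts of Leighton and Rao (1999), with smooth functions in place of graph cuts. We will show that a failure proves a lower bound for all estimators.

## 3 Asymptotic Theory

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s$ and may change from line to line. We write $K\simeq K'$ if $C^{-1}K\subset K'\subset CK$. The volume of a set $W$ is $|W|$, and $N\ge3$. We use the following assumptions.

- (A1) The locations are independent draws from a known Borel probability measure $P$ on $\Omega$. The $\xi_j$ are independent standard normal variables, independent of the locations, and $\sigma>0$.
- (A2) The measure $P$ is uniform on $\Omega$.
- (A3) The domain is the interior of the union of a triangulation $\triangle$ with $N_\tau$ tetrahedra. The longest edge has length $|\triangle|\le1$, and every tetrahedron contains a ball of radius $|\triangle|/\beta$.

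**Remark 1.** Assumption (A2) is used only for the counterexamples, where it rules out the design as the cause. Assumption (A3) is the usual $\beta$-quasi-uniformity and is used only in Theorem 5.

We focus on the means because well-separated groups can be found on any domain. The statistic $N^{-1}\sum_j(Y_{ij}-Y_{i'j})^2$ has mean $2\sigma_0^2+\|\mu_i-\mu_{i'}\|_P^2$. When $\log n=o(N)$, Bernstein's inequality bounds all its deviations by $O_p(\sqrt{\log n/N})$.

Our first result builds a domain with prescribed hidden coordinates.

**Theorem 1.** *Let $Q$, $X$ and $Z$ be as in Section 2.1. Let $B_1,\dots,B_m\subset Q$ be disjoint open boxes, let $c_i\in B_i$ and $x_i\in\mathbb B$, and let $0<\delta<1$. There is a polyhedral domain $\Omega\subset Q$ with the following properties.*

*(i) It contains open sets $W_i\subset B_i$, star-shaped about $c_i$, with $|W_i|\ge(1-\delta)|B_i|$. Their union $W$ satisfies $|\Omega\setminus W|\le\delta|W|$.*

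*(ii) There is a map $\Phi:\Omega\to\mathbb B$ with $\|\Phi\|_{s,\Omega}\le C$ and $\Phi=x_i$ on $W_i$. Hence $F(\cdot,\Phi(\cdot))\in C\mathcal F_s(\Omega)$ for every $F\in\mathcal F_s(Z)$.*

*(iii) For every $f\in\mathcal F_s(\Omega)$ there is $F\in C\mathcal F_s(Z)$ with $f(c_i)=F(c_i,x_i)$ for all $i$.*

**Remark 2.** Part (iii) is the main assertion. Smoothness in three variables on $\Omega$ forces smoothness of the same order in all the hidden variables, with a constant that does not depend on $X$. The sets $W_i$ carry almost all the volume. The rest of $\Omega$ is a network of thin tubes that enforces the constraints. Thickened graphs have also been used to prescribe Laplace eigenvalues (Colin de Verdière, 1987).

Theorem 1 has an elementary converse, and together they describe all 3D domains.

**Corollary 2.** *Let $c_1,\dots,c_m$ be distinct points of $Q$. For every domain $\Omega\subset Q$ containing them, there are a space $X$ and labels $x_i\in\mathbb B$ such that*
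$$
\operatorname{Tr}\{\Omega;(c_i)\}\simeq\operatorname{Tr}\{Z;((c_i,x_i))\}. \tag{4}
$$
*Conversely, for every $X$ and all labels $x_i\in\mathbb B$, some polyhedral domain satisfies (4).*

*Moreover, let $s\ge2$ and let $K\subset\mathbb R^m$ be any origin-symmetric convex body. There are a polyhedral domain, $m$ points in it, and a number $a>0$ for which the trace is $\simeq[-1,1]\mathbf 1+aK$, where $\mathbf 1=(1,\dots,1)$.*

**Remark 3.** Up to constants and an intercept, every Gaussian sequence problem with a symmetric convex constraint is therefore a smoothing problem on a 3D domain. Examples include $\ell_1$ balls and nuclear norm balls.

Despite this generality, one inequality holds on every domain.

**Theorem 3.** *Under (A1), for every domain and every $s\ge1$,*
$$
R_N^{\rm L}\le C\left\{(\log N)^7R_N^{1/s}+(1+\sigma^{-2})(\log N)R_N\right\}.
$$
*The bound is achieved by the zero estimator or by (3) with suitable $a$ and $\kappa$.*

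**Remark 4.** Since $R_N\le1$, the first term dominates when $\sigma$ is fixed. For $s=1$, linear smoothers are thus minimax up to a power of $\log N$, with no condition on the domain or the design.

The next theorem shows that the exponent $1/s$ is exact.

**Theorem 4.** *Let $s\ge2$ and $\gamma=1/\{(s+1)(2s+1)\}$. Assume (A1) and (A2).*

*(i) For every $N\ge N_0(s)$ there is a polyhedral domain in the unit cube, of volume at least $3/4$, such that for all $\sigma>0$,*
$$
R_N\le C(1+\sigma^2)N^{-2s\gamma},\qquad R_N^{\rm L}\ge cN^{-2\gamma}.
$$

*(ii) There is a single domain such that, for infinitely many $N$ and all $\sigma>0$,*
$$
R_N\le C(1+\sigma^2)N^{-2s\gamma},\qquad R_N^{\rm L}\ge cN^{-2\gamma}/\log N .
$$

*Both lower bounds hold for the maximal risk of every estimator of rank at most $\exp(N^\gamma)$.*

**Remark 5.** For fixed $\sigma$, Theorem 3 shows that all four bounds are sharp up to logarithmic factors. The lower bounds do not involve $\sigma$, so pooling more clouds does not remove them.

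They cover penalized splines of any degree on any triangulation of $\Omega$. They also cover the full post-grouping procedure, with estimated groups and a data-driven choice among $M$ combinations of triangulation, degree and penalty. That estimator has rank at most $nMN$, because its smoothing operator depends on the estimated group only through its size. The bounds apply whenever $nMN\le\exp(N^\gamma)$.

Our last result limits how simple such a domain can be.

**Theorem 5.** *Under (A1) and (A3), there is a constant $C'$ depending only on $s$, $\beta$ and $\sigma$ such that*
$$
R_N^{\rm L}\le C'\log(NN_\tau)\,R_N .
$$

**Remark 6.** This holds even when $N_\tau$ exceeds $N$ and $R_N$ is far above Stone's rate. The smoother in the proof depends on the domain and need not be a spline with the standard penalty. Together with Theorem 4, the result shows that polynomial failure of linear smoothing occurs, and that it requires at least $\exp(N^{\epsilon})$ quasi-uniform tetrahedra for some $\epsilon>0$. In particular, Theorem 4 does not conflict with asymptotic results for one fixed polyhedron.

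## 4 Conclusion

An irregular 3D domain can reproduce smooth regression in any dimension and any norm. As a result, the best linear smoother may achieve only the $s$-th root of the minimax risk. Up to logarithms it never does worse, and on domains of polynomial complexity it is nearly minimax.

Several questions remain. We use the third dimension to keep tubes from crossing, and we do not know the worst exponent for planar domains. We also do not know whether one domain can attain the exponent $1/s$ at all large sample sizes. Finally, the partition in Section 2.3 uses knowledge of $\Omega$ and $P$, and we give no efficient algorithm for computing it.

## Appendix A Proofs

We repeatedly use the higher-order chain rule. It writes $\nabla^j(F\circ\Phi)$ as a sum of compositions of multilinear maps, with a number of terms that depends only on $j$. The resulting bounds do not depend on dimension.

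### A.1 Two Lemmas on Smooth Functions

Let $T_v^{j}f$ be the Taylor polynomial of $f$ of degree $j$ at $v$. The first lemma goes back to Whitney (1934).

**Lemma A.1.** *Let $f\in\mathcal F_s(\Omega)$ and $1\le j\le s$. Suppose that a polygonal path in $\Omega$ of length $l$ joins $v$ to $w$ and stays within distance $b$ of $w$. Then $|f(w)-T_v^{j-1}f(w)|\le b^{j-1}l$.*

*Proof.* Parametrize the path $q(t)$ by arc length and integrate the telescoping identity
$$
\frac{d}{dt}T^{j-1}_{q(t)}f(w)=\frac{1}{(j-1)!}\nabla^jf(q(t))\left[q'(t),(w-q(t))^{j-1}\right].\qquad\square
$$

Call $v=(u,y)\in\mathbb R^3\times X$ *admissible* if $u\ne0$ and $\|y\|\le|u|$. Then $\|v\|=|u|$. A *test* is a triple $(j,z,v)$ with $1\le j\le s$, $v$ admissible, and $z,z+jv\in Z$. Put $C_0=(2s)^s$. A function $G$ on $Z$ *passes the test with slack $\eta$* if
$$
\left|\sum_{l=0}^j(-1)^l\binom jlG(z+lv)\right|\le C_0\|v\|^j+\eta .
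$$
Recovering smoothness from restrictions to curves is a classical idea (Boman, 1967). We need a version with finitely many tests and dimension-free constants.

**Lemma A.2.** *Let $z_1,\dots,z_m\in Z$ be distinct. There are a finite set $\mathcal T$ of tests and a number $\eta>0$ with the following property. Every $G:Z\to[-1,1]$ that passes the tests in $\mathcal T$ with slack $\eta$ agrees at $z_1,\dots,z_m$ with a member of $C\mathcal F_s(Z)$.*

*Proof.* Suppose first that $G$ passes all tests with slack zero. Let $e=(e_1,0)$, where $e_1$ is a unit vector of $\mathbb R^3$. If $\|w\|\le1$ and $|\lambda|\le1/2$, then $e+\lambda w$ is admissible and has norm at most $3/2$. Hence every $w\ne0$ is a difference of admissible vectors,
$$
w=(2\|w\|e+w)-2\|w\|e, \tag{A.1}
$$
whose norms sum to at most $5\|w\|$. The first-order tests show that $G$ is locally $5C_0$-Lipschitz. By convexity it is $5C_0$-Lipschitz on $Z$.

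Compose $G$ with a slight contraction about the center of $Z$, so that it is defined on a neighborhood of $\overline Z$. Then convolve it with a narrow mollifier. Both operations preserve the tests. We obtain smooth functions $F$ with $|F|\le1$ that pass all tests and are uniformly as close to $G$ as we wish.

Letting $v$ tend to zero along a ray gives $|\nabla^jF(z)[v^j]|\le C_0\|v\|^j$ for admissible $v$. For $\|w\|\le1$, the polynomial
$$
\lambda\mapsto\nabla^jF(z)[(e+\lambda w)^j]
$$
is therefore bounded by $C$ on $[-1/2,1/2]$. Its coefficient of $\lambda^j$, which is $\nabla^jF(z)[w^j]$, is then also bounded by a constant depending only on $s$. By polarization, $F\in C_1\mathcal F_s(Z)$ with $C_1=C_1(s)$.

Let $K=\operatorname{Tr}\{Z;(z_i)\}$. Since the points are distinct, $K\supset[-\epsilon,\epsilon]^m$ for some $\epsilon>0$. In the compact space $[-1,1]^Z$, consider the closed set of functions whose values at $(z_i)$ have $\ell_\infty$ distance at least $\epsilon$ from $C_1K$. By the first part, none of them passes all tests with all positive slacks. Passing one test with a given slack is a closed condition. Finitely many tests with one positive slack therefore exclude the whole set. A function that passes these tests has its values in $(C_1+1)K$. $\square$

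### A.2 Proof of Theorem 1

Apply Lemma A.2 to $z_i=(c_i,x_i)$. The *nodes* are the $z_i$ and all points $z+lv$, $0\le l\le j$, of the tests in $\mathcal T$. By (A.1), applied to small steps along segments in $Z$, we may add finitely many first-order tests so that any two nodes are linked by a chain of tests. Fix this $\mathcal T$, and let $\rho\in(0,1)$ be small.

*Step 1: the graph.* We define a connected graph. Each vertex $w$ has a position in $\mathbb R^3$ and an affine map $A_w:\mathbb R^3\to X$.

- Each node $(p,x)$ has a *hub* at $p$, with the constant map $x$.
- Each $c_i$ is a *terminal*, with the constant map $x_i$. One edge joins it to the hub of $z_i$.
- Each test $(j,(p,x),(u,y))$ has a *rod*. This is a path with vertices at $p+lu$, $0\le l\le j$, all carrying the map
$$
A(q)=x+\frac{\langle q-p,u\rangle}{|u|^2}\,y .
$$
Note that $\|\nabla A\|\le1$ and $A(p+lu)=x+ly$.
- For each rod and each $l$, a *coil* joins the hub of $(p',x')=(p+lu,x+ly)$ to the $l$-th rod vertex. It is a path with $T=2\lceil\rho^{1-s}\rceil$ edges, whose vertices lie alternately at $p'$ and $p'+3\rho e_1$. Its $t$-th vertex carries the map $x'+(t/T)(A-x')$.

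Move each vertex other than the terminals by less than $\rho$, and draw the edges as segments. For small $\rho$ and almost every perturbation, distinct edges meet only at common endpoints, since generic segments in $\mathbb R^3$ are skew. Each coil stays within $4\rho$ of its point $p'$, and its edges have lengths in $[\rho,5\rho]$.

*Step 2: maps along the edges.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. For an edge $[w,w']$ put
$$
\Phi_{ww'}(q)=A_w(q)+\chi\!\left(\frac{\langle q-w,w'-w\rangle}{|w'-w|^2}\right)\{A_{w'}(q)-A_w(q)\}.
$$
This map equals $A_w$ near $w$ and $A_{w'}$ near $w'$. On rod edges and terminal edges, $A_w=A_{w'}$. Within distance $\rho$ of a coil edge,
$$
\|A_{w'}-A_w\|\le5\rho/T,\qquad\|\nabla(A_{w'}-A_w)\|\le1/T .
$$
Within distance $\rho$ of any edge we therefore have
$$
\|\nabla^j\Phi_{ww'}\|\le1+C\rho^{1-j}/T\le C,\qquad1\le j\le s. \tag{A.2}
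$$
On the same neighborhood, $(q,\Phi_{ww'}(q))$ lies within $C\rho$ of a node or of a test segment. These form a fixed compact subset of $Z$, so $(q,\Phi_{ww'}(q))\in Z$ when $\rho$ is small.

*Step 3: the domain.* Let $\Gamma_i$ be the union of all edges except the terminal edge at $c_i$. For $q\in B_i$ outside finitely many planes, the segment $[c_i,q]$ misses $\Gamma_i$. Such a segment lies in an open convex polytope whose closure is contained in $B_i\setminus\Gamma_i$. Finitely many of these polytopes cover a fraction $1-\delta$ of $B_i$. Let $W_i$ be their union. It is star-shaped about $c_i$.

Let $\Omega$ be the union of the $W_i$ and of the tubes $[w,w']+(-r,r)^3$ around all edges. For small enough $r<\rho/2$:

- two tubes meet only near a common vertex $w$, where both edge maps equal $A_w$;
- $W_i$ meets only the tube of its own terminal edge, whose map is the constant $x_i$;
- the tubes have total volume at most $\delta|W|$.

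Thus $\Omega$ is a polyhedral domain satisfying (i). The edge maps and the constants $x_i$ fit together into one smooth map $\Phi$. Part (ii) follows from (A.2) and the chain rule.

*Step 4: the constraints.* Let $f\in\mathcal F_s(\Omega)$, and let $w,w'$ be the ends of a coil. Lemma A.1 with $j=s$ gives
$$
|f(w')-f(w)|\le|T_w^{s-1}f(w')-f(w)|+(8\rho)^{s-1}\,5\rho T\le C\rho . \tag{A.3}
$$
So a coil nearly preserves the value of $f$, although by Step 2 it lets derivatives change.

Define $G(z_i)=f(c_i)$. At every other node let $G$ be the value of $f$ at the hub, and elsewhere put $G=0$. Consider a test $(j,z,v)\in\mathcal T$, with $z=(p,x)$, $v=(u,y)$ and rod vertices $w_0,\dots,w_j$. By (A.3) and the Lipschitz bound along terminal edges, $|G(z+lv)-f(w_l)|\le C\rho$. With $\pi=T_{w_0}^{j-1}f$, Lemma A.1 along the rod gives
$$
|f(w_l)-\pi(w_l)|\le\{j(|u|+2\rho)\}^j .
$$
Also $\pi(w_l)=\pi(p+lu)+O(\rho)$, and the $j$-th difference of $\pi$ vanishes. Hence
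$$
\left|\sum_{l=0}^j(-1)^l\binom jlG(z+lv)\right|\le(2j)^j|u|^j+O(\rho).
$$
The implied constant depends only on $s$ and $Q$. If $\rho$ was chosen small enough, $G$ passes all tests in $\mathcal T$ with slack $\eta$, for every $f$. Lemma A.2 gives (iii). $\square$

*Adding a stem.* We will need one variant. In Step 1, add an edge from the hub of $z_1$ to a generic point of a prescribed open set outside $Q$, with the constant map $x_1$. The proof is unchanged. The domain now has one thin tube that leaves $Q$, on which $\Phi=x_1$. Parts (i) and (iii), and the properties of $\Phi$ in (ii), remain true.

### A.3 Proof of Corollary 2

Let $K=\operatorname{Tr}\{\Omega;(c_i)\}$. It is a bounded symmetric convex neighborhood of zero. Choose $f_1,\dots,f_k\in\mathcal F_s(\Omega)$ such that the absolutely convex hull of their traces contains $K/2$. Put $X=\ell_\infty^k$, $\Phi=(f_1,\dots,f_k)/2$ and $x_i=\Phi(c_i)$. By the chain rule, the right side of (4) is contained in $CK$. It contains $K/4$, because $F(p,x)=\langle y,x\rangle$ belongs to $\mathcal F_s(Z)$ when $\|y\|_1\le1$. The converse is Theorem 1, applied to small boxes around the $c_i$.

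For the last claim, let $K$ be the given body, and give $X=\mathbb R^m$ the norm $\|x\|=\max_{y\in K}\langle y,x\rangle$. Let $x_i$ be $a$ times the $i$-th coordinate vector, and take the $c_i$ within distance $a^2$ of each other. For $F\in\mathcal F_s(Z)$, the vector $y=\nabla_xF(c_1,0)$ lies in $K$, and
$$
F(c_i,x_i)=F(c_1,0)+ay_i+O(a^2),
$$
uniformly in $F$. For small $a$, the trace is therefore contained in $[-1,1]\mathbf 1+2aK$. The functions $(t+\langle y,x\rangle)/2$, with $|t|\le1$ and $y\in K$, show that it contains half of $[-1,1]\mathbf 1+aK$. Now apply (4). $\square$

### A.4 Proof of Theorem 3

Write $L=\log N$. We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7). Suppose that $\Psi_1,\dots,\Psi_J$ are orthogonal in $L^2(P)$, that each has squared norm $v\le\sigma^2/N$, and that all their subset sums lie in $\mathcal F_s(\Omega)$. Neighboring hypotheses then have Kullback–Leibler divergence at most $1/2$, and
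$$
R_N\ge cJv. \tag{A.4}
$$
A single constant function gives $R_N\ge c\min(1,\sigma^2/N)$.

*Step 1: one round of the procedure.* Every current cell has mass at least $m/(\kappa N)$. So STEP 2 ends with at most $N^2$ cells, each produced by at most $N^2$ cuts.

Charge the mass removed by a cut to its lighter side. Passing to the lighter side at least halves the mass of a cell, and only cells of mass above $m/\kappa$ are cut. Each point is therefore charged at most $\log_2(2\kappa)$ times. By (2), the total mass removed is at most $\theta m\log_2(2\kappa)\le m/4$.

If the round does not fail, the mass of $E$ is at least halved. There are thus at most $CL$ rounds, and each adds at most $\kappa$ cells to $\mathcal U$.

*Step 2: success gives a good linear smoother.* We use the standard passage from expansion to concentration (Gromov and Milman, 1983). Let $U$ be flat and $f\in\mathcal F_s(\Omega)$. Let $t_0$ be a median of $f$ given $U$, and put $u_j=P(f>t_0+j\eta\mid U)$.

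For the cut at $t=t_0+j\eta$ with $j\ge0$, the lighter side is $U^+$. Its conditional mass is at least $u_{j+1}$, and the removed part has conditional mass at most $u_j-u_{j+1}$. This cut violates (2). Consequently
$$
u_{j+1}\ge1/N\quad\Longrightarrow\quad u_j>(1+\theta)u_{j+1}.
$$
It follows that $u_j<1/N$ for some $j\le CL^2$. Applying the same argument to $-f$, and using $|f|\le1$, we get
$$
\operatorname{Var}(f\mid U)\le C\eta^2L^4+8/N .
$$
In each round $m\eta^2=a^2$, and the final cell has mass at most $\max(a^2,1/N)$. The integrated squared bias of (3) is therefore at most $C(a^2L^5+1/N)$. Each cell contributes at most $(1+\sigma^2)/N$ to the integrated variance. Hence success implies
$$
R_N^{\rm L}\le C\{a^2L^5+(1+\sigma^2)\kappa L/N\}. \tag{A.5}
$$

*Step 3: failure gives a lower bound.* Consider the round that fails, and let $U$ be a small cell. Each cut on the way to $U$ supplies a function $h=\pm(f-t-\eta/2)$, with the sign chosen so that $h\ge\eta/2$ on $U$. Call these functions $h_1,\dots,h_T$, where $T\le N^2$.

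Fix a smooth $\phi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put
$$
\lambda=\frac{2\log(2N^2)}{\eta},\qquad S_U=\sum_{l=1}^Te^{-\lambda h_l},\qquad\psi_U=\phi(S_U).
$$
This is a form of the smooth maximum used, for example, by Chernozhukov et al. (2013).

On $U$ we have $S_U\le1/2$, so $\psi_U=1$. Outside $\{S_U<1\}$, the function $\psi_U$ and its derivatives vanish. On $\{S_U<1\}$ all the $h_l$ are positive. These sets are disjoint for different cells, because the cut that separates two cells gives them opposite functions $h$.

Since $\eta\le1$, we have $\lambda\ge1$ and $\|\nabla^jS_U\|\le C\lambda^jS_U$ for $j\le s$. The chain rule gives $\|\psi_U\|_{s,\Omega}\le C\lambda^s$. By disjointness,
$$
\sum_Ub_U\psi_U\in\mathcal F_s(\Omega)\qquad\text{whenever }\max_U|b_U|\le c\lambda^{-s}.
$$

The small cells have total mass above $m/4$, and each has mass at most $m/\kappa$. Grouping them greedily gives $J\ge(\kappa-4)/8\ge\kappa/16$ disjoint blocks of mass at least $m/\kappa$. Sum the $\psi_U$ over each block, and scale each sum to have squared norm
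$$
v=\min(c^2\lambda^{-2s}m/\kappa,\ \sigma^2/N).
$$
The scaling factors are at most $c\lambda^{-s}$, so (A.4) applies. Since $m\eta^{2s}=a^{2s}m^{1-s}\ge a^{2s}$, failure implies
$$
R_N\ge c_0\min\{(a/L)^{2s},\ \sigma^2\kappa/N\},\qquad c_0=c_0(s). \tag{A.6}
$$

*Step 4: choice of parameters.* Take
$$
a=L(2R_N/c_0)^{1/(2s)},\qquad\kappa=\max\{8,\lceil2NR_N/(c_0\sigma^2)\rceil\}.
$$
If $a\le1$ and $\kappa\le N$, then (A.6) is false. The procedure therefore succeeds and (A.5) holds. Otherwise (A.5) holds because the zero estimator has risk at most one.

If $\sigma^2\le N$, then $R_N\ge c\sigma^2/N$, so $\kappa/N\le CR_N/\sigma^2$. Substituting into (A.5) proves the theorem. If $\sigma^2>N$, then $R_N\ge c$ and the zero estimator suffices. $\square$

### A.5 Proof of Theorem 4

We use the Boolean form of the Bohnenblust–Hille inequality (Bohnenblust and Hille, 1931; Defant et al., 2019). If $h:\{-1,1\}^k\to\mathbb R$ has degree at most $d$, its Fourier–Walsh coefficients satisfy
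$$
\Big(\sum_{S}|\widehat h(S)|^{q}\Big)^{1/q}\le C_d\max|h|,\qquad q=\frac{2d}{d+1}, \tag{A.7}
$$
where $C_d$ does not depend on $k$. Its use for learning bounded polynomials is due to Eskenazis and Ivanisvili (2022). We also need a standard least squares bound.

**Lemma A.3.** *Let $\mathcal H$ be a finite set of functions bounded by one, and let $|g|\le1$. The least squares estimator over $\mathcal H$ satisfies*
$$
\mathbb E\|\widehat g-g\|_P^2\le4\min_{h\in\mathcal H}\|h-g\|_P^2+16(1+\sigma^2)\frac{\log\#\mathcal H}{N}.
$$

*Proof.* Put $\lambda=1/\{4(1+\sigma^2)\}$ and $D_h=\sum_j[\{Y_j-h(p_j)\}^2-\{Y_j-g(p_j)\}^2]$. Integrating out the noise, and using $e^{-x}\le1-x/2$ on $[0,1]$, gives
$$
\mathbb Ee^{-\lambda D_h}\le\Big\{\int e^{-\lambda(h-g)^2/2}dP\Big\}^N\le e^{-\lambda N\|h-g\|_P^2/4}.
$$
By Jensen's inequality, $\mathbb E\max_h(N\|h-g\|_P^2/4-D_h)\le\lambda^{-1}\log\#\mathcal H$. Finally, $\mathbb ED_{\widehat g}\le N\min_h\|h-g\|_P^2$. $\square$

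*Step 1: the domain.* Let $Q$ be a cube of side $\ell\le1$. Put
$$
a=N^{-\gamma},\qquad k=\lceil8e^{1/a}\rceil,\qquad J=\lceil a^{-s}\rceil .
$$
Take $N$ so large that $a^{2s}\le1/4$ and $N\le e^{1/a}$. Divide $Q$ into $J^3$ equal subcubes. Divide each subcube into $2^k$ equal slabs, indexed by $\epsilon\in\{-1,1\}^k$. Give the slab with index $\epsilon$ the label $a\epsilon\in X=\ell_\infty^k$. Apply Theorem 1 to the slabs and their centers, with $\delta=a^{2s}$.

*Step 2: lower bound.* This is a width argument of the kind used by Barron (1993). For $j\le k$, let $r_j$ equal $\epsilon_j$ on the slabs with index $\epsilon$. The $r_j$ are orthogonal in $L^2(Q)$, with squared norm $\ell^3$. By Theorem 1(ii), the coordinates $f_j$ of $c(\Phi-x_1)$ lie in $\mathcal F_s(\Omega)$. On $W$, the function $f_j$ differs from $car_j$ by a constant.

Consider an estimator of rank at most $e^{1/a}$, and condition on the locations. Restrict its linear space to $W$ and add the constants. The square-integrable elements form a space $V\subset L^2(W)$ with $\dim V\le k/4$. Apply Bessel's inequality to each element of an orthonormal basis of $V$, extended by zero to $Q$. This gives
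$$
\frac1k\sum_{j=1}^k\operatorname{dist}^2_{L^2(W)}(r_j,V)\ge|W|-\frac{\ell^3\dim V}{k}\ge\frac{\ell^3}{2}.
$$
The distribution of the locations does not depend on the mean function. Averaging the risk over $f_1,\dots,f_k$ therefore yields
$$
\max_j\mathbb E_{f_j}\int_W(\widehat g-f_j)^2\ge ca^2\ell^3. \tag{A.8}
$$

*Step 3: a small net.* Let $f\in\mathcal F_s(\Omega)$, and take $F$ from Theorem 1(iii). Consider a subcube with center $o$, and a set $W_i$ in it with label $a\epsilon$. Since $W_i$ is star-shaped about $c_i$, for $p\in W_i$ we have
$$
|f(p)-F(o,a\epsilon)|\le|f(p)-f(c_i)|+|F(c_i,a\epsilon)-F(o,a\epsilon)|\le Ca^s .
$$
Taylor expansion of $F(o,\cdot)$ at zero gives a polynomial $h_o$ of degree at most $s-1$ with
$$
|F(o,a\epsilon)-h_o(\epsilon)|\le Ca^s,\qquad|h_o(\epsilon)|\le C,\qquad\epsilon\in\{-1,1\}^k .
$$

Keep the $t=\lceil a^{-2s(s-1)}\rceil$ largest Walsh coefficients of $h_o$. By (A.7) with $d=s-1$, the squares of the others sum to at most
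$$
Ct^{1-2/q}=Ct^{-1/(s-1)}\le Ca^{2s}.
$$
Round the retained coefficients to multiples of $a^s/\sqrt t$. This adds at most $a^{2s}$ to the mean squared error. The number of possible results is at most
$$
\{C(k+1)^{s-1}\sqrt t\,a^{-s}\}^t\le e^{Ct/a}.
$$

Do this in every subcube, truncate to $[-1,1]$, and use the value zero on $\Omega\setminus W$. Each $W_i$ lies in a slab, and the slabs have equal volume. We obtain a finite set $\mathcal H$, independent of $f$, such that
$$
\min_{h\in\mathcal H}\int_\Omega(f-h)^2\le Ca^{2s}\ell^3,\qquad
\log\#\mathcal H\le\frac{CJ^3t}{a}\le Ca^{-(2s^2+s+1)}=CNa^{2s}. \tag{A.9}
$$
The last equality uses $N=a^{-(2s^2+3s+1)}$. For $\ell=1$ we have $3/4\le|\Omega|\le1$. Part (i) follows from (A.8), (A.9) and Lemma A.3.

*Step 4: a single domain.* Let $\Omega_0=(0,1)^2\times(-1,0)$ and $a_0=1$. Suppose that $\Omega_0,\dots,\Omega_{l-1}$ have been built, and that together they consist of $M_l$ convex polytopes. Put $\ell_l=2^{-l}a_{l-1}^{2s}$. Let $S_l\subset(2^{-l},2^{1-l})^2$ be an open square of side $\ell_l$, and put $Q_l=S_l\times(0,\ell_l)$.

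On each of the $M_l$ polytopes, functions in the class are bounded and $1$-Lipschitz. Piecewise constant approximation gives a uniform $a^s$-net on their union, with logarithmic size at most $CM_la^{-3s}\log(1/a)$. Since $3s<2s^2+s+1$, we can choose $N_l$, increasing in $l$, so large that for $a_l=N_l^{-\gamma}$ this size is at most $N_la_l^{2s}$. We also require $N_l\ge N_0(s)$ and $\log N_l\ge\ell_l^{-3}$.

Let $\Omega_l$ be the domain of Step 1 for $Q_l$ and $N_l$, with a stem that ends in $S_l\times(-1,0)$. It lies in the column $S_l\times(-1,\ell_l)$, and these columns are disjoint. Then $\Omega=\bigcup_{l\ge0}\Omega_l$ is a domain with $1\le|\Omega|\le2$.

The functions $f_j$ of Step 2 vanish on the stem of $\Omega_l$, so they extend by zero to members of $\mathcal F_s(\Omega)$. Thus (A.8) gives the lower bound $ca_l^2/\log N_l$ at sample size $N_l$.

For the upper bound, use the uniform net on $\Omega_0\cup\dots\cup\Omega_{l-1}$, the net (A.9) on the rest of $\Omega_l$, and zero elsewhere. The later pieces have total volume at most $Ca_l^{2s}$. The combined net has squared error at most $Ca_l^{2s}$ and logarithmic size at most $CN_la_l^{2s}$. Lemma A.3 completes the proof of (ii). $\square$

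### A.6 Proof of Theorem 5

In this proof, constants may depend on $s$, $\beta$ and $\sigma$. We reduce the class to finitely many linear constraints. We then use a duality argument of the type in Javanmard and Zhang (2012) and Juditsky and Nemirovski (2018).

*Step 1: patches.* Put $h=|\triangle|/N$. Take a smooth partition of unity $\{\phi_\nu\}_{\nu\in\mathbb Z^3}$, with $\phi_\nu$ compactly supported in $Q_\nu=h\nu+(-h,h)^3$ and $\|\nabla^j\phi_\nu\|\le Ch^{-j}$. A *patch* is a component $U$ of some $\Omega\cap Q_\nu$, and we write $\phi_U=\phi_\nu\mathbf 1_U$. The $\phi_U$ form a smooth partition of unity on $\Omega$.

By a volume comparison, each $Q_\nu$ meets at most $C$ tetrahedra. Hence $\Omega\cap Q_\nu$ is a union of at most $C$ relatively open convex sets, obtained by intersecting $Q_\nu$ with the relative interiors of simplices of $\triangle$. It follows that any two points of a patch are joined within it by a polygonal path of length at most $Ch$. There are at most $CN^3N_\tau$ patches, and each overlaps at most $C$ others.

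*Step 2: finitely many constraints.* Choose $v_U\in U$ for each patch, and put
$$
T_U=T^{s-1}_{v_U}f,\qquad\mathcal Af=\sum_U\phi_UT_U .
$$
Let $f\in\mathcal F_s(\Omega)$. Lemma A.1, applied to $f$ and its partial derivatives, gives $\|\nabla^j(f-T_U)\|\le Ch^{s-j}$ on $U$. In particular, $|f-\mathcal Af|\le C/N$.

For each overlapping pair of patches, choose $v_{UU'}\in U\cap U'$. Let $\Lambda_i$ list the linear functionals
$$
\partial^\alpha T_U(v_U),\qquad h^{|\alpha|-s}\,\partial^\alpha(T_U-T_{U'})(v_{UU'}),\qquad|\alpha|<s .
$$
There are at most $CN^3N_\tau$ of them. On $U$ we have $\mathcal Af=T_U+\sum_{U'}\phi_{U'}(T_{U'}-T_U)$. The Leibniz rule and the preceding Taylor bound give
$$
\|\mathcal Af\|_{s,\Omega}\le C\max_i|\Lambda_if|,\qquad\max_i|\Lambda_if|\le C\|f\|_{s,\Omega}. \tag{A.10}
$$

*Step 3: a linear smoother.* Let $V\subset L^2(P)$ be the range of $\mathcal A$, which is finite-dimensional. Define
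$$
\omega=\min_{0\preceq S\preceq I}\ \sup_{f\in\mathcal F_s(\Omega)}\left\{\langle\mathcal Af,(I-S)\mathcal Af\rangle_P+\frac{\operatorname{tr}S}{N}\right\},
$$
where $S$ ranges over symmetric operators on $V$. Let $(\alpha_l,e_l)$ be the eigenpairs of a minimizer, and put
$$
\widehat g=\sum_l\alpha_l\Big\{\frac1N\sum_jY_je_l(p_j)\Big\}e_l .
$$
Its bias has norm at most $\|(I-S)\mathcal Ag\|_P+C/N$. Its integrated variance is at most $(1+\sigma^2)\operatorname{tr}S/N$. Therefore
$$
R_N^{\rm L}\le C(\omega+N^{-2}). \tag{A.11}
$$

*Step 4: a prior.* By the minimax theorem,
$$
\omega=\sup_\Sigma\sum_l\min\{\lambda_l(\Sigma),1/N\}.
$$
Here $\Sigma=\sum_tw_t\,\mathcal Af_t\otimes\mathcal Af_t$ ranges over finite convex combinations with $f_t\in\mathcal F_s(\Omega)$, and the $\lambda_l(\Sigma)$ are its positive eigenvalues.

Fix such a $\Sigma$. Let $G=b\sum_t\sqrt{w_t}\,\zeta_t\mathcal Af_t$, where the $\zeta_t$ are independent standard normal variables and $b^2=c/\log(NN_\tau)$. For small $c$, (A.10) and a union bound show that $G\in\mathcal F_s(\Omega)$ with probability at least $1-N^{-4}$. Also $\mathbb E\|G\|_P^4\le C$. Truncating a nearly minimax estimator to $[-1,1]$ and applying the Cauchy–Schwarz inequality, we see that the Bayes risk for the prior $G$ is at most $R_N+CN^{-2}$.

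Given the locations, the posterior covariance on the range of $\Sigma$ is $(b^{-2}\Sigma^{-1}+N\widehat\Gamma/\sigma^2)^{-1}$. Here $\widehat\Gamma$ is the empirical Gram matrix of an orthonormal basis, so $\mathbb E\widehat\Gamma=I$. Since the trace of the inverse is convex, the Bayes risk is at least
$$
\sum_l\left(b^{-2}\lambda_l^{-1}+N/\sigma^2\right)^{-1}\ge cb^2\sum_l\min(\lambda_l,1/N).
$$
Taking the supremum over $\Sigma$ gives $\omega\le C\log(NN_\tau)(R_N+N^{-2})$. Since $R_N\ge c/N$, the theorem follows from (A.11). $\square$
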